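# A Short Network-Flow Proof for the Strengthened LP of the Ring Loading Problem with Integer Demand Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the Ring Loading Problem with integer demand splitting (RLP) on an undirected ring, with integer demands and optional integer bounds on the amounts routed clockwise. Park, Lee and Park strengthened its LP relaxation by parity inequalities on pairs of links. They proved that if the original relaxation has no integrality gap, then every optimal extreme point of the strengthened LP is integral, and that otherwise the strengthened LP has a strictly larger value than the original one. We give a short, self-contained proof of this theorem. After one unit is added to the loads of the links in one parity class, the routing variables and the halved link slacks form a single-commodity flow. The same observation shows that the integrality gap is at most one, and that rounding up the value of the strengthened LP gives the optimal value of RLP.

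**Keywords:** Ring loading problem, network flow, integral polyhedron, parity inequality

## 1. Introduction

In a bidirectional self-healing ring, traffic between two nodes may travel either way around the ring, and the capacity to be installed is determined by the most heavily loaded link. The Ring Loading Problem with integer demand splitting (RLP) asks how to divide each demand into a clockwise and a counter-clockwise part, both integers, so that this load is as small as possible.

Polynomial-time algorithms for RLP were given by Vachani et al. [6], Myung [3] and Wang [8]. It is known that the LP relaxation has a half-integral optimal solution and an additive integrality gap of at most one [3]. Shepherd and Zhang [5] obtained corresponding results for minimum cost routing on a ring. Park, Lee and Park [4] added polynomially many parity inequalities to the relaxation and proved that the resulting LP detects whether the gap is zero. This is their main theorem, and Theorem 2 below. A 2009 article [9] gives a compact polyhedral description of the feasible solutions of RLP. Only its abstract was available to us, so we cannot compare its argument with ours, and we use none of its results.

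The proof in [4] combines Gaussian elimination on the basis matrices with an analysis of which original and added inequalities can be tight together. The bound on the gap is proved there separately, by uncrossing commodities, routing the remaining ones alternately, and counting loads case by case. We replace these steps by one proposition, which identifies a parity-corrected relaxation with a flow polyhedron. Both theorems then follow from inclusions between polyhedra.

The ingredients have precedents. Lowering the right-hand sides of one parity class by one occurs in [4], where it is applied to the equations that determine a given extreme point. We apply it to all links at once, so those equations never have to be identified. Subtracting consecutive constraints to obtain flow conservation goes back to Veinott and Wagner [7], and Bartholdi, Orlin and Ratliff [2] used a related reduction for cyclic systems. The cycle argument in Proposition 1 is the textbook proof of flow integrality (see [1]), and we include it. Our contribution is the shorter derivation, since the two theorems themselves are known.

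Section 2 proves the proposition and the bound on the gap. Section 3 proves the main theorem, and Section 4 notes an algorithmic consequence. Integer bounds on the routing variables are allowed throughout, and we assume only elementary linear programming.

## 2. Analysis of the LP Relaxation

The ring has nodes $1,\dots,n$, where $n\ge 3$, and links $E=\{1,\dots,n\}$. Link $e$ joins nodes $e$ and $e+1$, with indices taken modulo $n$. We use the following notation.

- $K$: the set of commodities. Commodity $k$ has end nodes $o_k<d_k$ and a positive integer demand $r_k$.
- $P_k^+=\{o_k,\dots,d_k-1\}$ and $P_k^-=E\setminus P_k^+$: its clockwise and counter-clockwise paths.
- $x_k$: the amount of commodity $k$ routed clockwise.
- $l_k,u_k$: integer bounds on $x_k$, with $0\le l_k\le u_k\le r_k$. The basic problem has $l_k=0$ and $u_k=r_k$.

The load on link $e$ and its constant term are

$$\lambda_e(x)=\sum_{k:\,e\in P_k^+}x_k+\sum_{k:\,e\in P_k^-}(r_k-x_k),\qquad c_e=\lambda_e(0).$$

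The problem is

$$\text{(RLP)}\qquad \min\{\,z:\ l\le x\le u,\ \ \lambda_e(x)\le z\text{ for all }e\in E,\ \ x\text{ integral}\,\}.$$

Dropping integrality gives (LP), whose feasible set we call $P$. The optimal values are denoted by $z_{RLP}$ and $z_{LP}$. Note that $z_{RLP}$ is an integer.

As we pass from link $v-1$ to link $v$, the coefficient of $x_k$ in the load changes from $-1$ to $1$ if $o_k=v$, changes from $1$ to $-1$ if $d_k=v$, and otherwise stays the same. Hence

$$\lambda_v(x)-\lambda_{v-1}(x)=c_v-c_{v-1}+2\Big(\sum_{k:\,o_k=v}x_k-\sum_{k:\,d_k=v}x_k\Big).\tag{1}$$

**Definition 1** A vector $\delta\in\{0,1\}^E$ is a *parity correction* if the integers $c_e+\delta_e$, $e\in E$, all have the same parity. For such a vector, let

$$P(\delta)=\{(x,z):\ l\le x\le u,\ \ \lambda_e(x)+\delta_e\le z\text{ for all }e\in E\}.$$

There are exactly two parity corrections: one marks the links with $c_e$ odd, and the other marks those with $c_e$ even.

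**Proposition 1** For a parity correction $\delta$, every extreme point of $P(\delta)$ is integral.

**Proof.** Write the link constraints as

$$\lambda_e(x)+\delta_e+2y_e=z,\qquad y_e\ge 0.\tag{2}$$

Subtract the equation for link $v-1$ from that for link $v$ and divide by two. By (1), the result is

$$y_v-y_{v-1}+\sum_{k:\,o_k=v}x_k-\sum_{k:\,d_k=v}x_k=\frac{(c_{v-1}+\delta_{v-1})-(c_v+\delta_v)}{2},\tag{3}$$

and the right-hand side is an integer. Conversely, if (3) holds for all $v$, then the left-hand sides in (2) agree and determine $z$. So $(x,z)\mapsto(x,y)$ is an affine bijection from $P(\delta)$ onto the polyhedron defined by (3), $l\le x\le u$ and $y\ge0$. In particular, it preserves extreme points.

Regard $y_e$ as the flow on an arc from $e$ to $e+1$, and $x_k$ as the flow on an arc from $o_k$ to $d_k$. Then (3) prescribes an integer net outflow at each node, so no node meets exactly one arc with fractional flow. Thus the fractional arcs, if there are any, contain a cycle when directions are ignored (possibly two parallel arcs). Sending a small $\varepsilon>0$ around this cycle in either direction preserves (3). It also preserves the bounds, since they are integers. This exhibits $(x,y)$ as the midpoint of two distinct feasible flows.

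At an extreme point, therefore, $x$ and $y$ are integral, and by (2) so is $z$. □

**Theorem 1** ([3, 4]) $z_{RLP}\le z_{LP}+1$.

**Proof.** Let $(x^*,z_{LP})$ be optimal for (LP), and let $\delta$ be a parity correction. Then $(x^*,z_{LP}+1)\in P(\delta)$. On $P(\delta)$, $x$ is bounded and $z\ge0$, so the minimum of $z$ is attained at an extreme point. This point has $z\le z_{LP}+1$, lies in $P$, and is integral by Proposition 1. □

**Remark 1** Although we do not need them, Propositions 1 and 2 of [4] also follow. If all $c_e$ have the same parity, then $\delta=0$ is a parity correction, so $P$ is integral. In general, doubling $r$, $l$ and $u$ replaces $P$ by $2P$ and makes every $c_e$ even, so every extreme point of $P$ is half-integral.

## 3. The Strengthened Linear Program

Let $Q$ be the set of pairs of links $\{e,f\}$ for which $c_e-c_f$ is odd. The program (LP′) is (LP) with the additional inequalities

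$$\lambda_e(x)+\lambda_f(x)\le 2z-1\qquad\text{for all }\{e,f\}\in Q.\tag{4}$$

There are at most $n^2/4$ of them. They are exactly the inequalities $I_{ef}$ of [4]: in the notation used there, $R_e=-c_e$ and $L_e=\lambda_e(x)-c_e-z$, and $I_{ef}$ reads $(L_e+L_f)/2\le(R_e+R_f-1)/2$. Let $P'$ be the feasible set of (LP′) and $z_{LP'}$ its optimal value.

If $x$ is integral and $\{e,f\}\in Q$, then by (1) the loads $\lambda_e(x)$ and $\lambda_f(x)$ are integers of opposite parity. So if both are at most $z$, one is at most $z-1$. Thus (4) is valid for (RLP), and

$$z_{LP}\le z_{LP'}\le z_{RLP}.\tag{5}$$

**Proposition 2** Let $(x,z)\in P'$ satisfy $\lambda_g(x)=z$ for some link $g$, and let $\delta$ be the parity correction with $\delta_g=0$. Then $(x,z)\in P(\delta)\subseteq P'$.

**Proof.** If $\delta_e=1$, then $\{e,g\}\in Q$, and (4) gives $\lambda_e(x)\le z-1$. Hence $(x,z)\in P(\delta)$. Next, $P(\delta)\subseteq P$, and each $\{e,f\}\in Q$ has $\delta_e+\delta_f=1$, so the constraints of $P(\delta)$ for $e$ and $f$ add up to (4). Hence $P(\delta)\subseteq P'$. □

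We can now prove the main theorem.

**Theorem 2** ([4, Theorem 2]) Let $(\hat x,\hat z)$ be any optimal extreme point of (LP′). If (RLP) has a feasible solution of value $z_{LP}$, then $(\hat x,\hat z)$ is integral and $\hat z=z_{LP}$. Otherwise, $\hat z>z_{LP}$.

**Proof.** Suppose that $\hat z=z_{LP}$. Some link has load exactly $\hat z$, since otherwise $\hat z$ could be lowered in (LP). By Proposition 2, $(\hat x,\hat z)\in P(\delta)\subseteq P'$ for a parity correction $\delta$. An extreme point of $P'$ that lies in the subset $P(\delta)$ is also extreme in $P(\delta)$. So $(\hat x,\hat z)$ is integral by Proposition 1, and it is a feasible solution of (RLP) of value $z_{LP}$.

If (RLP) has a feasible solution of value $z_{LP}$, then (5) forces $\hat z=z_{LP}$, and the preceding paragraph applies. If it has none, that paragraph rules out $\hat z=z_{LP}$, so $\hat z>z_{LP}$ by (5). □

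**Corollary 1** ([4]) $z_{RLP}=\lceil z_{LP'}\rceil$.

**Proof.** If $z_{RLP}=z_{LP}$, this follows from (5). Otherwise, Theorems 1 and 2 give $z_{RLP}-1\le z_{LP}<z_{LP'}\le z_{RLP}$. □

The Appendix shows that the bound in Theorem 1 is tight, and that $(\hat x,\hat z)$ can be fractional in the second case of Theorem 2.

## 4. Concluding Remarks

The proof also gives a direct way to solve (RLP), with or without integer bounds. An optimal solution lies in $P'$ and has a link whose load equals $z$. By Proposition 2, it lies in one of the two polyhedra $P(\delta)$. Both are integral and contained in $P$, so the following polynomial-time procedure is correct.

**Algorithm A:**

**Step 1:** For each of the two parity corrections $\delta$, find an integral minimum cost flow subject to (3), $l\le x\le u$ and $y\ge0$. The cost is $z=\lambda_n(x)+\delta_n+2y_n$, which is affine in $(x,y)$.

**Step 2:** Return the routing $x$ of the cheaper of the two flows.

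We do not claim that this is faster than the specialized algorithms of [3, 6, 8].

## References

[1] R.K. Ahuja, T.L. Magnanti, and J.B. Orlin: *Network Flows: Theory, Algorithms, and Applications* (Prentice Hall, 1993).

[2] J.J. Bartholdi III, J.B. Orlin, and H.D. Ratliff: Cyclic scheduling via integer programs with circular ones. *Operations Research*, **28** (1980), 1074–1085.

[3] Y.S. Myung: An efficient algorithm for the ring loading problem with integer demand splitting. *SIAM Journal on Discrete Mathematics*, **14** (2001), 291–298.

[4] K. Park, K. Lee, and S. Park: An LP-based approach to the ring loading problem with integer demand splitting. *Journal of the Operations Research Society of Japan*, **52** (2009), 35–45.

[5] B. Shepherd and L. Zhang: A cycle augmentation algorithm for minimum cost multicommodity flows on a ring. *Discrete Applied Mathematics*, **110** (2001), 301–315.

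[6] R. Vachani, A. Shulman, P. Kubat, and J. Ward: Multicommodity flows in ring networks. *INFORMS Journal on Computing*, **8** (1996), 235–242.

[7] A.F. Veinott, Jr. and H.M. Wagner: Optimal capacity scheduling I. *Operations Research*, **10** (1962), 518–532.

[8] B.F. Wang: Linear time algorithms for the ring loading problem with demand splitting. *Journal of Algorithms*, **54** (2005), 45–57.

[9] Article on a compact polyhedral description of the ring loading problem with integer demand splitting (Elsevier, 2009). Abstract in the KAIST repository, https://koasas.kaist.ac.kr/handle/10203/93463.

## Appendix

We use the example of two crossing commodities from [4]. Let $n=4$, with unit demands between nodes $1,3$ and between nodes $2,4$, and let $0\le x_1,x_2\le1$. The loads on links $1,\dots,4$ are

$$1+x_1-x_2,\qquad x_1+x_2,\qquad 1-x_1+x_2,\qquad 2-x_1-x_2.$$

They sum to $4$ and all equal $1$ at $x=(1/2,1/2)$, so $z_{LP}=1$. The inequalities (4) become $z\ge1+x_i$ and $z\ge2-x_i$ for $i=1,2$. Hence the unique optimal solution of (LP′) is the fractional point $x=(1/2,1/2)$, $z=3/2$, and Corollary 1 gives $z_{RLP}=2=z_{LP}+1$.
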